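# When Heavy-Tailed SGD Abandons Flat Minima: A Critical Tail Index $2-2/L$ for Networks of Depth $L$

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed gradient noise is commonly credited with steering SGD to flat minima. The escaping-time theorems behind this view concern isolated minima. In a homogeneous network, however, rescaling the layers joins a minimum to arbitrarily sharp copies of itself. We ask where the Lévy-driven stochastic differential equation (SDE) of SGD goes along this orbit. For $\alpha$-stable label noise and a class of depth-$L$ networks that includes single-channel convolutional networks with non-overlapping patches, the answer changes at $\alpha=2-2/L$. (1) At or above this index, the layers return to balance forever. Below it, their imbalance tends to infinity, however small the noise. The only alternative is collapse to the zero function, which we exclude in a linear teacher–student model. (2) The time spent near balance before the imbalance reaches $M$ grows like $M^{1-L(1-\alpha/2)}$ above the threshold, grows like $\log M$ at it, and is bounded below it. The one-jump formula would predict $M^{\alpha/2}$. (3) In the teacher–student model, an idealized SDE of Adam stays balanced for every $\alpha\in(1,2)$ and every depth. So for $1<\alpha<2-2/L$, it is SGD that loses the flat minima.

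## 1 Introduction

Stochastic gradient descent (SGD) is often modeled by an SDE driven by symmetric $\alpha$-stable noise of small amplitude $\varepsilon$ [1]. Zhou et al. [2] gave this model a state-dependent noise matrix and used it to compare SGD with Adam. In their analysis a basin is left by one large jump. The escaping time is of order $\varepsilon^{-\alpha}$ divided by the measure of the set of escaping jumps. They conclude that heavier tails and anisotropic noise help SGD reach flatter minima than Adam.

That analysis needs a strongly convex basin, which homogeneous networks do not have. Multiplying the $L$ layers by positive numbers with product one preserves the function and can make the Hessian arbitrarily large [3]. Zhou et al. note this and suggest looking for a rescaling-invariant measure of flatness. It also raises a dynamical question, because the process itself moves along the rescaling orbit. Gaussian gradient noise pushes it toward an equilibrium on the orbit [4, 5]. *Does heavy-tailed noise keep SGD near the flat copies of a minimum, or carry it to the sharp ones?*

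We answer this question at a fixed noise level, without linearizing the network. There are three contributions.

First, we find the order of the time spent near balance before escape, uniformly in $\varepsilon$ and in the size of the basin (Theorem 1). The relevant exponent is
$$\kappa=\frac\alpha2-(L-1)\Big(1-\frac\alpha2\Big).$$
Each of the $L-1$ rescaling directions lowers the one-jump exponent $\alpha/2$ by $1-\alpha/2$.

Second, the sign of $\kappa$ decides the long-run behavior, including the critical case (Theorem 2). The threshold $2-2/L$ is $1.5$ at depth 4 and $1.8$ at depth 10. Every fixed $\alpha<2$ falls below it at sufficient depth.

Third, in the teacher–student model, Adam's coordinatewise scaling removes this instability for all $\alpha>1$ (Theorem 3).

## 2 Related Work

The one-jump law for exit from a neighborhood of a stable point goes back to Imkeller and Pavlyukevich [6, 7] and was applied to SGD in [1, 2]. Wang and Rhee [8, 9] obtained sharp exit laws and global limits for clipped heavy-tailed SGD, where escape takes a fixed finite number of jumps. These results concern isolated minima. In our setting the gradient flow never undoes a displacement along the orbit, so jumps of all scales accumulate.

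Gradient flow conserves the differences of squared layer norms [10]. Finite-variance noise breaks this conservation law and balances the layers [4, 5, 11]. Finite-variance label noise decreases the trace of the Hessian along a manifold of minima [12]. The equilibrium need not be the flattest point [5, 13], and noise can also collapse a network onto a saddle [14]. We show that with infinite variance the process need not return to any bounded part of the orbit, and we determine when this happens.

Our main test function is modeled on the intersection theory of regenerative sets, in which renewal densities multiply [15, 16]. For $L=2$, the underlying mechanism is that of Kemperman's oscillating random walk [17]. To our knowledge, the connection to deep networks and Theorems 1–3 are new.

## 3 Lévy-driven SDEs of Homogeneous Networks

### 3.1 Networks and SGD

Let $\theta=(w_1,\dots,w_L)$ with $L\ge2$. The network $f(\theta;X)$ has scalar output, the input $X$ has law $\mu$, and the target is $f_*\in L^2(\mu)$. Set
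$$F(\theta)=\tfrac12\mathbb E_X(f-f_*)^2,\qquad \nabla F=\mathbb E_X[(f-f_*)\nabla f],\qquad S(\theta)=\mathbb E_X\|\nabla f\|^2,$$
where $\nabla f$ is the backpropagation gradient. We call $S$ the *sharpness*. For a smooth network it is the trace of the Hessian at a zero-loss minimum. With labels $f_*(X_t)+\xi_t$ and independent symmetric $\alpha$-stable $\xi_t$, SGD reads
$$\theta_{t+1}=\theta_t-\eta\,(f(\theta_t;X_t)-f_*(X_t))\nabla f(\theta_t;X_t)+\eta\,\xi_t\nabla f(\theta_t;X_t).$$

Our running example is the *convolutional model*. The filters are $w_l\in\mathbb R^{n_l}$ with $n_l\geq2$, and the input $X^{(0)}=X$ is standard Gaussian in dimension $n_1\cdots n_L$. Layer $l$ cuts $X^{(l-1)}$ into disjoint patches of length $n_l$. It forms $X^{(l)}$ by mapping each patch $v$ to $\phi(\langle w_l,v\rangle)$. Here $\phi(t)=\max(t,\varsigma t)$ with $0<\varsigma\le1$ and $\phi'(0)=1$. The output is $f=X^{(L)}$.

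The *teacher–student model* is the case $\varsigma=1$, $n_l\ge3$ and $f_*=f(w_1^*,\dots,w_L^*;\cdot)$ with unit vectors $w_l^*$. Then $f=\langle X,w_1\otimes\cdots\otimes w_L\rangle$.

### 3.2 Lévy-driven SDEs

Fix $\alpha\in(0,2)$ and $\varepsilon\in(0,1]$. Let $N$ be a Poisson random measure with intensity $dt\,|z|^{-1-\alpha}dz\,\mu(dX)$, and let $\tilde N$ be $N$ compensated on $|z|\le1$. Keeping the mean gradient and the heavy-tailed part of the noise, as in [1, 2], gives
$$d\theta_t=-\nabla F(\theta_t)\,dt+\varepsilon\int z\,\nabla f(\theta_{t-};X)\,\tilde N(dt,dz,dX).\tag{1}$$
Here $\varepsilon$ corresponds to $\eta^{1-1/\alpha}$ times the scale of the label noise.

Our results apply to every solution defined up to its explosion time $\zeta\le\infty$. In the teacher–student model the coefficients are polynomial, so a unique such solution exists.

## 4 Analysis for Escaping Along the Rescaling Orbit

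Write
$$\gamma=\frac\alpha2,\qquad x_l=\|w_l\|^2,\qquad a_l=\|\nabla_{w_l}f\|^2,\qquad A_l=\prod_{k\ne l}x_k.$$

**Assumption 1.** For every $l$, we have $\langle w_l,\nabla_{w_l}f\rangle=f$ and $a_l\le K(X)A_l$, where $K\ge1$ and $\mathbb E_XK<\infty$.

**Assumption 2.** There is $c>0$ such that, for all $\theta$ and $k\neq l$,
$$\mathbb E_Xf^2\ge c\prod_jx_j,\qquad \mathbb E_X|a_k-a_l|^\gamma\ge c\max(A_k,A_l)^\gamma .$$

Assumption 1 expresses homogeneity in each layer. Assumption 2 says that the network vanishes only if a layer does, and that no two layers have proportional gradient norms across inputs. Sec. 5 verifies both for the convolutional model.

Define the *imbalance*, the basin and its escaping time by
$$\Delta=\max_lx_l-\min_lx_l,\qquad \Omega_M=\{\theta:\Delta<M\},\qquad \Gamma_M=\inf\{t<\zeta:\theta_t\notin\Omega_M\},$$
with $\inf\emptyset=\infty$. Gradient flow never leaves $\Omega_M$.

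Imbalance is tied to sharpness. Consider the flat points that beat the zero function,
$$\mathcal F_\Lambda=\{\theta: F(\theta)\le F(0)-1/\Lambda,\ S(\theta)\le\Lambda\}.$$
The assumptions give $S\asymp\max_lA_l$ and $\mathbb E_Xf^2\asymp\prod_l x_l$. On $\mathcal F_\Lambda$ the first quantity is bounded above and the second is bounded below. Hence every $x_l$ is bounded above and away from zero there. In particular, $\mathcal F_\Lambda\subset\Omega_r$ for large $r$.

Both drift and noise vanish when two layers are zero, so one degenerate outcome must be set aside.

**Definition 1.** The process *collapses* if $\zeta=\infty$ and $(x_1,\dots,x_L)$ converges to a point with at least two zero coordinates.

Given $r$, we measure the time spent near balance before escape by
$$T_M=\int_0^{\Gamma_M\wedge\zeta}\min\{1,S(\theta_t)\}^{\gamma}\,\mathbb I\{\theta_t\in\Omega_r\}\,dt .$$
The weight discounts only nearly collapsed states, and it is bounded below on each $\mathcal F_\Lambda$. Recall that $\kappa=1-L(1-\gamma)$, and put
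$$\Psi(M)=\begin{cases}M^\kappa,&\alpha>2-2/L,\\ 1+\log M,&\alpha=2-2/L,\\ 1,&\alpha<2-2/L.\end{cases}$$

**Theorem 1.** Under Assumptions 1 and 2, there is $r_0\ge1$ such that for each $r\ge r_0$ there are $c,C>0$ with the following property. For all $\varepsilon\in(0,1]$, $M\ge r$ and $\theta_0\in\Omega_{r/2}$,
$$\mathbb E\,T_M\le C\varepsilon^{-\alpha}\Psi(M).$$
If collapse has probability zero, then also
$$\mathbb E\,\Gamma_M\ge\mathbb E\,T_M\ge c\,\varepsilon^{-\alpha}\Psi(M).$$

The proof is in Appendix C.1. From a fixed nonzero minimum, single jumps leave $\Omega_M$ at a rate of order $\varepsilon^\alpha M^{-\gamma}$. The formula of [2], used outside its hypotheses, would therefore predict a stay of order $\varepsilon^{-\alpha}M^{\gamma}$. The true stay is polynomially shorter for every $L\ge2$.

### 4.1 Loss of the Preference for Flat Minima

**Theorem 2.** Under Assumptions 1 and 2, the following hold for every $\theta_0$ and $\varepsilon\in(0,1]$.

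1. If $\alpha\ge2-2/L$, then $\zeta=\infty$ almost surely. Almost surely, the process either collapses or visits $\{\max_lx_l<r_0\}$ at arbitrarily large times.
2. If $\alpha<2-2/L$, then almost surely the process either collapses or satisfies $\Delta(\theta_t)\to\infty$ as $t\uparrow\zeta$. In both cases it eventually leaves every $\mathcal F_\Lambda$ for good.

The proof is in Appendix C.2. A heuristic explains the threshold. Near a very unbalanced minimum, the smallest layer receives by far the largest noise. A jump raises its squared norm by an amount with Lévy measure proportional to $y^{-1-\gamma}dy$. Gradient flow then lowers all squared norms equally.

Up to a common shift, we thus see $L$ particles on a line, of which the lowest advances as a $\gamma$-stable subordinator. Balance is restored when the $L$ ranges meet. Each range has codimension $1-\gamma$, so their intersection should have dimension $1-L(1-\gamma)=\kappa$.

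The proof must handle what this picture omits. All layers jump at the same time, several may be small together, and a jump can throw the process far from the minima.

### 4.2 Comparison between Adam and SGD

When comparing escaping sets, Zhou et al. replace Adam's preconditioner by the root second moment of the per-sample gradient. We make the analogous idealization and omit momentum. With $Q(\theta)=\operatorname{diag}(\mathbb E_X[(\nabla f)^2])^{1/2}$, consider
$$d\theta_t=-Q^{-1}\nabla F\,dt+\varepsilon\int z\,Q^{-1}\nabla f\;\tilde N(dt,dz,dX).\tag{2}$$
This equation isolates the effect of geometry adaptation. We make no claim about the Adam recursion itself.

**Theorem 3.** Consider the teacher–student model with any $L\geq2$, $\alpha\in(1,2)$, $\varepsilon\in(0,1]$ and nonzero initial filters. Then (2) has a unique global solution, no filter ever vanishes, and
$$\sup_{t\ge1}\frac1t\int_0^t\mathbb E\|\theta_s\|^{(\alpha-1)/L}\,ds<\infty .$$

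The proof is in Appendix C.3. The time-averaged laws of imbalance and sharpness under (2) are therefore tight. In the same model with $1<\alpha<2-2/L$, the imbalance under SGD tends to infinity almost surely, by Theorem 2 and Proposition 1 below.

## 5 Examples

**Proposition 1.** The convolutional model satisfies Assumptions 1 and 2. In the teacher–student model with nonzero initial filters, the solution of (1) collapses with probability zero.

The proof is in Appendix C.4. In the teacher–student model, Theorem 1 is thus two-sided and Theorem 2 has no exceptional outcome.

**The scalar chain hides the threshold.** The second inequality of Assumption 2 cannot be dropped. Take scalar weights and $f=Xw_1\cdots w_L$. As in diagonal networks [18], a jump multiplies $x_k-x_l$ by a factor $1-y$, here with $y=\varepsilon^2z^2X^2\prod_{j\ne k,l}x_j$. The generator applied to $|x_k-x_l|^q$ is therefore a nonnegative multiple of
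$$J(q)=\int_0^\infty(|1-y|^q-1)\,y^{-1-\gamma}dy,\qquad 0\le q<\gamma.\tag{3}$$

Let $\alpha>1$. The function $J$ is strictly convex and $J(0)=J(\alpha-1)=0$. To see the second zero, substitute $1/y$ on $(1,\infty)$ and use the primitive $-\gamma^{-1}(1-y)^{2\gamma}y^{-\gamma}$. So $|x_k-x_l|^q$ is a nonnegative local supermartingale for $0<q<\alpha-1$, and the imbalance stays bounded at every depth.

## 6 Conclusion

For the networks studied here, heavy-tailed SGD keeps returning to the balanced region exactly when $\alpha\ge2-2/L$, barring collapse. Even then it leaves that region polynomially sooner than one-jump theory predicts.

The results have three limits. They concern the SDE, which should not be expected to describe discrete SGD once the sharpness reaches order $1/\eta$. The upper bound in Theorem 1 counts the time near balance and not the duration of the unbalanced excursions. Finally, Assumption 2 excludes wide networks whose units can cancel, and their threshold remains open.

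## Broader Impacts

This work is theoretical. It suggests that methods which inject heavy-tailed noise to find flat minima should take depth into account.

## A Structure of the Appendix

Appendix B fixes notation and states five lemmas. Appendix C derives the main results from them. Appendix D proves the lemmas, of which Lemma 2 contains the central computation.

## B Notations and Auxiliary Lemmas

### B.1 Notations

Constants $c,C>0$ may depend on the model, on $\alpha$, on $r$ and on the exponents chosen below. They never depend on $\varepsilon$, $\theta$ or $M$. Put
$$m=\min_lx_l,\qquad D=1+\Delta,\qquad A=\max_lA_l,\qquad h=\mathbb E_X[(f-f_*)f].$$
We also view $\Delta$ as a seminorm on $\mathbb R^L$. The assumptions give
$$S\asymp A,\qquad \mathbb E_X\Delta(a)^\gamma\asymp A^\gamma,\qquad f^2\le KmA.$$
Since $\mathbb E_Xf^2\ge cmA\geq cm^L$, we can fix $m_0\ge1$ such that $h\ge cmA$ whenever $m\ge m_0$.

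In pointwise estimates we relabel the layers so that $x_1\le\dots\le x_L$. We may assume $A>0$, since otherwise drift and noise vanish. Then $A_1=A$, and $A_l=Am/x_l$ for $l\ge2$.

**The generator.** Absorb $\varepsilon$ into $z$, so that the jump intensity is multiplied by $\varepsilon^\alpha$. By Assumption 1, the vector $x$ has drift $-2h\mathbf 1$ and jumps $2zf\mathbf 1+z^2a$. So $x_t$ is a scalar semimartingale times $\mathbf 1$, plus an increasing pure-jump process.

Call $V$ a *gap function* if it is locally Lipschitz and invariant under adding multiples of $\mathbf 1$. Then $V(x_t)-V(x_0)$ is the sum of its jumps.

Each test function $U$ used for Theorems 1 and 2 is a $C^2$ function of $m$ and finitely many gap functions, and is $O(D^s)$ for some $s<\gamma$. By Itô's formula, $U(x_t)-\int_0^t\mathcal AU$ is a local martingale on $[0,\zeta)$, where
$$\mathcal AU=-2h\,\partial_{\mathbf 1}U+\varepsilon^\alpha\mathcal JU,\qquad
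\mathcal JU=\mathbb E_X\ \mathrm{p.v.}\!\int\frac{U(x+2zf\mathbf 1+z^2a)-U(x)}{|z|^{1+\alpha}}\,dz .$$
For a gap function, substituting $y=z^2$ gives
$$\mathcal JV=\mathbb E_X\mathcal D_aV,\qquad \mathcal D_aV(x)=\int_0^\infty\frac{V(x+ya)-V(x)}{y^{1+\gamma}}\,dy,\qquad \mathcal D_{ta}=t^\gamma\mathcal D_a .$$
We often *normalize*, that is, divide $a$ by $KA$ so that $a\in[0,1]^L$. After averaging over $X$, this costs a factor $CA^\gamma$.

If $\Delta(x)\le M$, every jump with $z^2\Delta(a)\ge M+M'$ lands in $\{\Delta\ge M'\}$. Such jumps occur at rate
$$\varepsilon^\alpha\gamma^{-1}(M+M')^{-\gamma}\,\mathbb E_X\Delta(a)^\gamma\asymp\varepsilon^\alpha A^\gamma(M+M')^{-\gamma}.\tag{4}$$

**The main test function.** For $-\frac1{L-1}<p<\gamma$, set $b=(1-p)/L$, $\beta_p=p+b=1-(L-1)b$ and $d_l=\max_kx_k-x_l$. Both $b$ and $\beta_p$ lie in $(0,1)$. Define
$$V_p(x)=\int_1^\infty\Big[s^{-Lb}-\prod_{l=1}^L(s+d_l)^{-b}\Big]ds .$$

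### B.2 Auxiliary Lemmas

**Lemma 1.** Let $a\in[0,1]^L$ and $D_y=D(x+ya)$. For $0\le s<1$, $t>0$ and all $y_0>0$,
$$\int_{y_0}^\infty D_y^{-s}\,y^{-1-t}dy\le CD^{-s}y_0^{-t}.$$

**Lemma 2.** Let $\max(p,0)<\nu<\min(\beta_p,\gamma)$.

1. If $p>0$, then $1+V_p\asymp D^p$. If $p=0$, then $1+V_p\asymp1+\log D$. If $p<0$, then $|p|^{-1}-V_p\asymp D^p$.
2. With $e=\Delta(x-x')$,
$$|V_p(x)-V_p(x')|\le C\min(e,e^\nu)\,[D(x)^{p-\nu}+D(x')^{p-\nu}].$$
3. There are a constant $\lambda_p$ with the sign of $p-\kappa$, and a function $I_p\asymp D^{p-\gamma}$, such that for all $a\in[0,1]^L$,
$$|\mathcal D_aV_p-a_1^\gamma\lambda_pI_p|\le CD^{p-\gamma}\big(\omega^\nu+D^{-\nu}+\bar\omega^{\gamma}D^{\gamma-\nu}\big).$$
Here $\omega=\max_{l\ne1}a_l$ and $\bar\omega=\max\{a_l:d_l\le\Delta/2\}$.

The next lemma supplies two corrections. The first handles states with several small layers, and the second handles states with none.

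**Lemma 3.**

1. Let $q<\gamma$ be sufficiently close to $\gamma$, and let $\tau>0$. The function $W=D^{-\tau}\sum_{k<l}\max(1,|x_k-x_l|)^q$ satisfies $0\le W\le CD^{q-\tau}$ and
$$\mathcal JW\ge A^\gamma D^{q-\tau-\gamma}\Big[c\Big(\frac D{1+x_2}\Big)^{\gamma-q}-C\Big].$$
2. Let $0<\delta\le(1-\gamma)/4$ and $0\le\sigma<1$. Let $\rho$ be a nondecreasing $C^2$ function that vanishes on $(-\infty,m_0]$ and has $\rho'(t)=t^{-1-\delta}$ for $t\ge2m_0$. Then $G=\rho(m)D^{-\sigma}$ satisfies $0\le G\le CD^{-\sigma}$ and
$$\mathcal AG\le\varepsilon^\alpha A^\gamma D^{-\sigma}\Big[C-c\,x_L^{(1-\gamma)/4}m^{(L-3/2)(1-\gamma)}\,\mathbb I\{m\ge2m_0\}\Big].$$

**Lemma 4.** There is $r_0\ge1$ such that the following test functions exist for each $r\ge r_0$.

1. If $\kappa\ge0$, there is $U$ with $c\Psi(D)-C\le U\le C\Psi(D)$ and $\mathcal AU\le C\varepsilon^\alpha A^\gamma\,\mathbb I\{\max_lx_l<r_0\}$.
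2. There is $Y$ with $0\le Y\le C\Psi(D)$ and $\mathcal AY\ge c\,\varepsilon^\alpha A^\gamma\,\mathbb I\{\Delta<r\}$. If $\kappa<0$, then $Y\to\sup Y$ along a sequence exactly when $\Delta\to\infty$ along it.
3. There is a bounded $B\ge0$ with $B\le3r/4$ on $\Omega_{r/2}$, $B\ge r$ outside $\Omega_r$, and $\mathcal AB\le C\varepsilon^\alpha\min(1,A)^\gamma$ on $\Omega_r$.

**Lemma 5.** For every $M$, the process collapses almost surely on $\{\Gamma_M=\infty\}$.

## C Proofs of Results in Secs. 4 and 5

### C.1 Proof of Theorem 1

**Step 1: overshoot.** Call a jump large if $z^2\Delta(a)\ge2M$. A large jump forces an exit, so at most one occurs up to time $\Gamma_M$. At the exit, $D\le2z^2\Delta(a)$ if the exit is by a large jump, and $D\le4M$ otherwise. Since $\kappa<\gamma$,
$$\int_{2M}^\infty\Psi(2y)\,y^{-1-\gamma}dy\le C\Psi(M)\int_{2M}^\infty y^{-1-\gamma}dy .$$
The compensation formula therefore gives $\mathbb E[\Psi(D(x_{\Gamma_M}));\Gamma_M<\infty]\le C\Psi(M)$.

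**Step 2: upper bound.** Apply optional stopping to $Y$ from Lemma 4, along a localizing sequence stopped at $\Gamma_M$. By Step 1, the expectation of the stopped value is at most $C\Psi(M)$. Monotone convergence yields
$$c\,\varepsilon^\alpha\,\mathbb E\int_0^{\Gamma_M\wedge\zeta}A^\gamma\,\mathbb I\{\Delta<r\}\,dt\le C\Psi(M).$$
As $S\asymp A$, the upper bound follows.

**Step 3: lower bound.** If collapse has probability zero, Lemma 5 gives $\Gamma_r\le\Gamma_M<\infty$ almost surely. Stopping $B$ at $\Gamma_r$ gives $r/4\le C\varepsilon^\alpha\mathbb ET_M$. This settles the case $\kappa<0$.

For $\kappa\ge0$, stop $U$ at $\Gamma_M$ and use Fatou's lemma. Since $A$ is bounded on $\{\max_l x_l<r_0\}\subset\Omega_r$, we get
$$c\Psi(M)\le C+C\varepsilon^\alpha\mathbb ET_M.$$
The bound obtained from $B$ absorbs the additive constant. ∎

### C.2 Proof of Theorem 2

By Lemma 5, $\limsup_{t\uparrow\zeta}\Delta(\theta_t)=\infty$ almost surely unless the process collapses.

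**Step 1: $\kappa\ge0$.** Since $\mathcal AU\le C$,
$$c\Psi(M)\,\mathbb P(\Gamma_M\le t)\le U(x_0)+C+Ct .$$
On $\{\zeta\le t\}$ we have $\Gamma_M\le t$ for every $M$. Letting $M\to\infty$ shows that $\zeta=\infty$ almost surely.

Now run $U$ from an integer time until the next visit to $\{\max_lx_l<r_0\}$. This is a local supermartingale bounded below, so its path is almost surely bounded. If the visit never occurs, then $\Delta$ is bounded and the process collapses.

**Step 2: $\kappa<0$.** The process $Y(x_t)$ is a bounded local submartingale on $[0,\zeta)$, so it converges almost surely. Without collapse, $\Delta\to\infty$ along a sequence of times, so the limit is $\sup Y$. Lemma 4(2) then gives $\Delta\to\infty$.

On $\mathcal F_\Lambda$ all $x_l$ are bounded above and away from zero. Both outcomes therefore leave this set for good. ∎

### C.3 Proof of Theorem 3

In the teacher–student model,
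$$\nabla_{w_l}F=A_lw_l-\Big(\prod_{k\ne l}\langle w_k,w_k^*\rangle\Big)w_l^*,\qquad \nabla_{w_l}f\sim\mathcal N(0,A_lI).\tag{5}$$
For a standard Gaussian vector $Z\in\mathbb R^n$, let
$$\mathcal L\psi(v)=\mathbb E_Z\ \mathrm{p.v.}\!\int[\psi(v+zZ)-\psi(v)]\,|z|^{-1-\alpha}dz.$$
This generates an isotropic $\alpha$-stable process. The classical formula for Riesz kernels [19] gives
$$\mathcal L\|v\|^{-s}=-c\|v\|^{-s-\alpha}\quad\text{with }c>0,\qquad 0<s<n-\alpha.\tag{6}$$
For $\alpha>1$, homogeneity, rotation invariance and convexity give $\mathcal L\|v\|=c\|v\|^{1-\alpha}$ with $c>0$.

**Step 1: filters do not vanish.** By (5), $Q$ equals $\sqrt{A_l}\,I$ on layer $l$. The coefficients of (2) are locally Lipschitz while all $r_l=\|w_l\|$ are positive.

Let $\mathcal A'$ be the generator of (2). Its jump part acts on functions of $w_l$ as $\varepsilon^\alpha\mathcal L$. Every $r_l$ has drift $\varrho-P$, where $P=\prod_kr_k$ and $\varrho=\prod_k\langle w_k/r_k,w_k^*\rangle\in[-1,1]$. By (6),
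$$\mathcal A'r_l^{-s}\le r_l^{-s}\big[s(P+1)r_l^{-1}-c\,\varepsilon^\alpha r_l^{-\alpha}\big].$$
Because $\alpha>1$, this is bounded above on bounded sets. Stopping when $r_l$ first falls below $1/j$ and letting $j\to\infty$ shows that no filter reaches zero before explosion.

**Step 2: a Lyapunov function.** Choose a $C^2$ function $\psi\ge0$ with $-1/L\le\psi'\le1$, with $\psi'=-1/L$ on $[0,1]$, and with $\psi'=1$ on $[2,\infty)$. Put $H=\sum_l\psi(r_l)$.

If $r_{\max}\ge2$, then $\sum_l\psi'(r_l)\ge1/L$. Otherwise $P\le2^L$. So the drift of $H$ is at most $C-P/L$.

The function $\psi(\|v\|)+\|v\|/L$ is constant near zero and has bounded first and second derivatives. Since $\alpha>1$, its image under $\mathcal L$ is bounded. Hence
$$\mathcal A'H\le C-P/L-c\,\varepsilon^\alpha r_{\min}^{1-\alpha}.$$
If $r_{\min}\ge r_{\max}^{-1/L}$, then $P\ge r_{\max}^{1/L}$. Otherwise $r_{\min}^{1-\alpha}\ge r_{\max}^{(\alpha-1)/L}$. In both cases,
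$$\mathcal A'H\le C-c\,\varepsilon^\alpha\|\theta\|^{(\alpha-1)/L}.$$
Since $H\ge0$ and $H\to\infty$ at infinity, optional stopping excludes explosion and gives the stated bound. ∎

### C.4 Proof of Proposition 1

**Step 1: Assumption 1.** Backpropagation gives $\nabla_{w_l}f=\sum_jg_jv_j$, where the $v_j$ are the patches of $X^{(l-1)}$. The vector $g$ is the tensor product of the later filters, multiplied entrywise by factors in $[\varsigma^L,1]$. Also $\|X^{(l-1)}\|\le\|X\|\prod_{k<l}\|w_k\|$. Thus $a_l\le\|X\|^2A_l$. The identity $\langle w_l,\nabla_{w_l}f\rangle=f$ follows from $\phi(t)=t\phi'(t)$.

**Step 2: Assumption 2.** Suppose first that no filter vanishes. By homogeneity, it suffices to bound $\mathbb E_Xf^2$ and $\mathbb E_X|sa_k-ta_l|^\gamma$ below, over unit filters and $s,t\ge0$ with $\max(s,t)=1$.

By induction, each $X^{(l)}$ has independent entries with densities. So the open set $O$ of inputs with no zero pre-activation has full measure, and $f\ne0$ on it. By dominated convergence, both expectations are continuous in the filters and in $(s,t)$. By compactness, it remains to show that $sa_k=ta_l$ cannot hold throughout $O$ when $k<l$.

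Suppose it does. Since $a_l\ge f^2>0$, we have $s>0$. Fix an input in $O$ and a patch $v_j$ of $X^{(k-1)}$ with $g_j\ne0$. Move this patch to infinity along a line orthogonal to $w_k$. The pre-activations of layer $k$ and of all later layers are unchanged. So $a_l$ is constant while $a_k\to\infty$.

Far out on this line, the modified features come from inputs in $O$. For $k=1$ this is immediate. For $k>1$ they have no zero entry, and any vector without zero entries has a preimage without zero entries under a layer. This is a contradiction.

If only $w_k$ vanishes, then $A_l=a_l=0$ for $l\ne k$. The vector $g$ for layer $k$ is deterministic and nonzero, so $a_k>0$ almost surely. Compactness again gives $\mathbb E_Xa_k^\gamma\ge cA_k^\gamma$. If two filters vanish, there is nothing to prove.

**Step 3: no collapse.** Let $v$ be the component of $w_l$ orthogonal to $w_l^*$. It lies in dimension $n_l-1\ge2>\alpha$. For small $s>0$, (5) and (6) give
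$$\mathcal A\|v\|^{-s}=\|v\|^{-s}\big(sA_l-c\,\varepsilon^\alpha A_l^\gamma\|v\|^{-\alpha}\big).\tag{7}$$
The right side is at most $sA_l\|v\|^{-s}$. By localization, $v$ cannot reach zero before $\zeta$ once it is nonzero. Since $A_l>0$ initially, $v$ jumps in every initial time interval. Hence $v_t\ne0$ for all $0<t<\zeta$.

On collapse, some $l$ has $v_t\to0$ and $A_l\to0$. From some integer time onward, the process then stays in the region where (7) is nonpositive. But $\|v\|^{-s}$, started at an integer time and stopped on leaving that region, is a nonnegative local supermartingale. It tends to infinity with probability zero. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

We have $D_y\ge1+|\Delta-y\Delta(a)|$. Hence $D_y\ge D/2$ unless $\Delta>1$ and $u=y\Delta(a)$ lies in $[\Delta/2,2\Delta]$. On that exceptional range, use $y^{-1-t}dy\le y_0^{-t}\,du/u$ and
$$\int_{\Delta/2}^{2\Delta}(1+|\Delta-u|)^{-s}\frac{du}u\le CD^{-s}.\qquad∎$$

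### D.2 Proof of Lemma 2

Write $\Pi_x(s)=\prod_l(s+d_l)^{-b}$. All $d_l$ lie in $[0,\Delta]$ and one equals $\Delta$, so
$$(s+\Delta)^{-Lb}\le\Pi_x(s)\le s^{-(L-1)b}(s+\Delta)^{-b}.\tag{8}$$

**Step 1: size.** The left inequality gives $V_p\le\int_1^Ds^{-Lb}ds$. The right one shows that the integrand of $V_p$ is at least $(1-2^{-b})s^{-Lb}$ for $s\le\Delta$. This proves (1) for $p\ge0$.

For $p<0$, we have $|p|^{-1}-V_p=\int_1^\infty\Pi_x$. This is comparable to $D^p$ by (8), because $(L-1)b<1<Lb$.

**Step 2: regularity.** Since $|d_l(x)-d_l(x')|\le e$, we have $|\log\Pi_x-\log\Pi_{x'}|\le Lbe/s$. Hence, for $s\geq1$,
$$|\Pi_x-\Pi_{x'}|\le C\min(1,e/s)(\Pi_x+\Pi_{x'})\le C\min(e,e^\nu)\,s^{-\nu}(\Pi_x+\Pi_{x'}).$$
Use (8) and split the integral at $s=D$. Because $p<\nu<\beta_p$, this gives $\int_1^\infty s^{-\nu}\Pi_x\,ds\le CD^{p-\nu}$, which proves (2).

In particular, $|\mathcal D_aV_p|\le C$ for $a\in[0,1]^L$. This proves (3) when $\Delta\le2$, so assume $\Delta>2$ from now on.

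**Step 3: only the lowest layer moves.** Let $k(u)=u^{-b}\,\mathbb I\{u\ge1\}$, and let $\mathbf e_1$ be the first coordinate vector. A shift of the integration variable gives
$$V_p(x+y\mathbf e_1)-V_p(x)=\int_{\mathbb R}[k(s-x_1)-k(s-x_1-y)]\prod_{l\ge2}k(s-x_l)\,ds .$$
There is no boundary term, since the products vanish at infinity. On the support of the integrand, $u=s-x_1\ge D>3$. For such $u$,
$$\int_0^\infty\frac{k(u)-k(u-y)}{y^{1+\gamma}}dy=\lambda_pu^{-b-\gamma}+\int_0^1\frac{v^{-b}\,dv}{(u-v)^{1+\gamma}}=u^{-b-\gamma}\big(\lambda_p+O(D^{b-1})\big),$$
where
$$\lambda_p=\int_0^\infty\big[1-(1-y)^{-b}\,\mathbb I\{y<1\}\big]\,y^{-1-\gamma}dy .$$
With absolute values, the integral in $y$ is $O(u^{-b-\gamma})$, so Fubini's theorem applies. Since $1-b\ge\beta_p>\nu$, we obtain
$$\mathcal D_{\mathbf e_1}V_p=(\lambda_p+O(D^{-\nu}))\,I_p,\qquad I_p=\int_1^\infty(s+\Delta)^{-\gamma}\,\Pi_x(s)\,ds.$$
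By (8), $I_p\asymp D^{p-\gamma}$.

The constant $\lambda_p$ is strictly decreasing in $b$, hence strictly increasing in $p$. At $b=1-\gamma$, which corresponds to $p=\kappa$, the function $(1-y)^{\gamma-1}y^{-1-\gamma}$ has primitive $-\gamma^{-1}((1-y)/y)^\gamma$. The defining integral then equals
$$\lim_{t\downarrow0}\gamma^{-1}t^{-\gamma}\,[1-(1-t)^\gamma]=0.$$
So $\lambda_p$ has the sign of $p-\kappa$.

**Step 4: all layers move.** It remains to integrate $|V_p(x+ya)-V_p(x+ya_1\mathbf e_1)|$ against $y^{-1-\gamma}dy$.

For $y\ge\Delta/4$, apply (2) with $e\le\omega y$. Then apply Lemma 1 with $s=\nu-p<b<1$ and $t=\gamma-\nu$. This range contributes at most $C\omega^\nu D^{p-\gamma}$.

For $y<\Delta/4$, let $a'$ be $a$ with the entries having $d_l\le\Delta/2$ set to zero. At both $x+ya$ and $x+ya'$, the value of $1+\Delta$ is comparable to $D$. By (2), replacing $a$ with $a'$ costs at most
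$$CD^{p-\nu}\int_0^\infty\min\{\bar\omega y,(\bar\omega y)^\nu\}\,y^{-1-\gamma}dy\le C\bar\omega^\gamma D^{p-\nu}.$$
On the segment from $x+ya_1\mathbf e_1$ to $x+ya'$, the maximum coordinate is fixed and every moving coordinate has $d_l\ge\Delta/4$. There,
$$|\partial_lV_p|\le b\int_1^\infty s^{-(L-1)b}(s+\Delta/4)^{-1-b}ds\le CD^{p-1}.$$
This last difference contributes at most $C\omega D^{p-1}\int_0^{\Delta/4}y^{-\gamma}dy\le C\omega D^{p-\gamma}$. Adding the three errors proves (3). ∎

### D.3 Proof of Lemma 3

**Step 1: the function $W$.** The integral $J(q)$ in (3) tends to $+\infty$ as $q\uparrow\gamma$, so we may assume $J(q)>0$. Put $g(t)=\max(1,|t|)^q$. For all real $t$ and $e$,
$$\int_0^\infty[g(t+ye)-g(t)]\,y^{-1-\gamma}dy\ge c|e|^\gamma\max(1,|t|)^{q-\gamma}.\tag{9}$$
For $|t|\ge1$, this follows from $g(\cdot)\ge|\cdot|^q$, scaling and $J(q)>0$. For $|t|<1$, the integrand is nonnegative, and the bracket is at least $2^q-1$ when $y|e|\ge3$.

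Take $t=x_k-x_l$ and $e=a_k-a_l$. The increment of the corresponding term of $W$ is
$$D^{-\tau}[g(t+ye)-g(t)]+g(t+ye)\,[D_y^{-\tau}-D^{-\tau}].$$
By (9), the first part contributes a nonnegative amount for every pair. For the pair $(1,2)$, Assumption 2 shows that it contributes at least $cA^\gamma D^{-\tau}(1+x_2)^{q-\gamma}$.

After normalizing, $D_y\le D+y$. So the second part is at least $-C(D+y)^qD^{-\tau}\min(1,y/D)$. It contributes at least $-CA^\gamma D^{q-\tau-\gamma}$.

**Step 2: the function $G$.** Rescale $z$ by $\sqrt{KA}$, so that $a\in[0,1]^L$ and $f^2\le m$. Since $\rho$ is bounded, Lemma 1 bounds the contribution of $|z|\ge1$ by $CD^{-\sigma}$.

For $|z|<1$, the new minimum is $m'=m+2zf+O(z^2)$, and $1+m'\asymp1+m$. Also $|\rho''(t)|\le C/(1+t)$ for $t\geq0$, and $(1+|f|)\rho'(m)\le C$. Taylor's formula gives
$$\rho(m')=\rho(m)+2zf\rho'(m)+O(z^2),\qquad D_{z^2}^{-\sigma}=D^{-\sigma}(1+O(z^2)).$$
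The odd term cancels in the principal value. Thus $\mathcal JG\le CA^\gamma D^{-\sigma}$.

The drift term $-2h\rho'(m)D^{-\sigma}$ is always nonpositive. For $m\ge2m_0$ it is at most $-cAm^{-\delta}D^{-\sigma}$. In that case $A\ge x_Lm^{L-2}$ and $x_L\ge m\geq1$, so
$$A^{1-\gamma}m^{-\delta}\ge x_L^{(1-\gamma)/4}m^{(L-3/2)(1-\gamma)}.$$
Since $\varepsilon\le1$, the claim follows. ∎

### D.4 Proof of Lemma 4

**Step 1: exponents.** If $\kappa\ge0$, take $p=\kappa$. Otherwise take
$$\max\Big\{\kappa,\ \gamma-1,\ -\tfrac1{L-1}\Big\}<p<0.$$
In both cases $\kappa+1-\gamma\le\min(\beta_p,\gamma)$. We can therefore choose $\nu$ with
$$\max\{p,\ 0,\ \kappa+(1-\gamma)/2\}<\nu<\min(\beta_p,\gamma).$$
In particular, $\gamma-\nu<(L-3/2)(1-\gamma)$.

Choose $q>p$ as in Lemma 3. Then take $\delta>0$ so small that
$$\nu<\beta_{p-\delta},\qquad \gamma-p+2\delta<1,\qquad 8\delta<\min(\nu,\gamma-q,1-\gamma).$$
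Define $W$ with $\tau=q-p+2\delta$, and define $G$ with $\sigma=\gamma-p+2\delta$. Both functions are $O(D^{p-2\delta})$.

If $\kappa\ge0$, set
$$U^\pm=V_p\pm(V_{p-\delta}-W+G).$$
Lemma 2(1) gives $c\Psi(D)-C\le U^\pm\le C\Psi(D)$.

If $\kappa<0$, set $U^-=V_p+c_0W-G$. Here $c_0>0$ is small enough that
$$|p|^{-1}-U^-\asymp D^p.\tag{10}$$

We claim that $\mathcal AU^-\ge0$ when $x_L$ is large, and that $\mathcal AU^+\le0$ there if $\kappa\ge0$. We use Lemma 2(3), noting that after normalizing, $\omega\le m/x_2$ and $\bar\omega\le2m/x_L$.

**Step 2: the region $m\le2m_0$.** Here $D\asymp x_L$ for large $x_L$, and $u:=1+x_2\le CD$. Moreover $m/x_2\le C/u$, and for large $x_L$,
$$CA^\gamma\geq\mathbb E_Xa_1^\gamma\ge\mathbb E_X|a_1-a_L|^\gamma-\mathbb E_Xa_L^\gamma\ge cA^\gamma .$$
So, for $p'\in\{p,p-\delta\}$, Lemma 2(3) gives
$$\mathcal JV_{p'}=A^\gamma D^{p'-\gamma}\big(\lambda_{p'}\Theta_{p'}+O(u^{-\nu})\big),\qquad \Theta_{p'}\asymp1 .$$
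If $\kappa\ge0$, then $\lambda_p=0$ and $\lambda_{p-\delta}<0$. If $\kappa<0$, then $\lambda_p>0$. Combining this with Lemma 3, in every case
$$\frac{\pm\mathcal AU^\pm}{\varepsilon^\alpha A^\gamma D^{p-\gamma}}\le Cu^{-\nu}+CD^{-2\delta}-cD^{-\delta}-cD^{-2\delta}(D/u)^{\gamma-q}.$$
If $u\ge\sqrt D$, the third term dominates the first two for large $D$. If $u<\sqrt D$, the fourth term does. So the right side is negative for large $x_L$.

**Step 3: the region $m\ge2m_0$.** Here $D\le x_L$, so $(m/x_L)^\gamma D^{\gamma-\nu}\le m^{\gamma-\nu}$. Lemma 2(3) gives $|\mathcal JV_{p'}|\le CA^\gamma D^{p'-\gamma}m^{\gamma-\nu}$. By Lemma 3 and the choice of $\nu$,
$$\frac{\pm\mathcal AU^\pm}{\varepsilon^\alpha A^\gamma D^{p-\gamma}}\le m^{\gamma-\nu}\big(C-c\,x_L^{(1-\gamma)/4-2\delta}\big).$$
This is also negative for large $x_L$. The claim thus holds for $x_L\ge r_0$, with $r_0$ independent of $\varepsilon$.

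**Step 4: the three functions.** For (1), take $U=U^+$. On $\{x_L<r_0\}$, Lemmas 2(2) and 3 give $\mathcal AU\le C\varepsilon^\alpha A^\gamma$.

For (2), the size estimates of Step 1 provide $r'>r$ and a level $\ell$ such that
$$\sup_{\Delta\le r}U^-<\ell<\inf_{\Delta\ge r'}U^-.$$
Let $\Phi$ be convex, Lipschitz and $C^2$, equal to zero up to $\ell$ and strictly increasing afterwards. Put $Y=\Phi(U^-)$.

Where $\Delta\ge r$, we have $x_L\ge r_0$, and convexity gives $\mathcal AY\ge\Phi'(U^-)\,\mathcal AU^-\ge0$. Where $\Delta<r$, both $Y$ and its drift vanish. Since $Y\geq0$ everywhere and $Y\ge c$ on $\{\Delta\ge r'\}$, (4) gives $\mathcal AY\ge c\,\varepsilon^\alpha A^\gamma$ there. The last assertion of (2) follows from (10).

For (3), take $B=\min(\Delta,r)+c_1\rho(m)$ with $0<c_1\sup\rho\le r/4$. The first term has generator at most $C\varepsilon^\alpha A^\gamma$. Lemma 3(2) with $\sigma=0$ shows that $\mathcal AB\le C\varepsilon^\alpha A^\gamma$ on $\Omega_r$, and that $\mathcal AB\le0$ there once $x_L$ is large. On the rest of $\Omega_r$, $A$ is bounded. ∎

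### D.5 Proof of Lemma 5

**Step 1: the noise converges.** By (4), jumps that force an exit from $\Omega_M$ occur at rate at least $c\,\varepsilon^\alpha M^{-\gamma}A^\gamma$. At most one occurs up to time $\Gamma_M$. Hence $\int_0^\zeta A^\gamma dt<\infty$ almost surely on $\{\Gamma_M=\infty\}$. We work on this event.

The compensator of $\sum_t\min(1,\|\theta_t-\theta_{t-}\|^2)$ is at most $C\int A^\gamma dt$. So only finitely many jumps exceed one, the squared jumps are summable, and the compensated sum of the remaining jumps converges. By symmetry, changing the truncation adds no drift. Thus the noise term of (1) converges as $t\uparrow\zeta$. So does the integral of any bounded predictable process against it.

**Step 2: the path is bounded.** The function $\log(1+\|\theta\|^2)$ has bounded first and second derivatives. By Itô's formula and Step 1,
$$\log(1+\|\theta_t\|^2)=R_t-\int_0^t\frac{2L\,h(\theta_s)}{1+\|\theta_s\|^2}\,ds,$$
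where $R$ has bounded paths on $[0,\zeta)$. Since $\Delta<M$, we have $h\ge0$ whenever $\|\theta\|^2\ge L(M+m_0)$. During an excursion above this level, the left side can therefore increase by at most $2\sup|R|$. Hence $\theta$ is bounded and $\zeta=\infty$.

**Step 3: collapse.** The drift is now bounded, so $\theta_t$ is the sum of a Lipschitz path and a convergent path. Since $A$ is continuous and $\int_0^\infty A^\gamma dt<\infty$, it follows that $A(\theta_t)\to0$. Then $m\le A^{1/(L-1)}\to0$.

The differences $x_k-x_l$ converge, because their total variation is bounded by the sum of the squared jumps. So $x_t$ converges to a point with $A=0$, and such a point has at least two zero coordinates. ∎
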